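# THE ASYMPTOTIC BENEFIT OF REVISION IN DIFFUSION LANGUAGE MODELS IS UNDECIDABLE FOR FOUR-LETTER REGULAR LANGUAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion language models (DLMs) decode many tokens per round, and revision lets them overwrite tokens already decoded. With revision, two rounds suffice to sample an approximately uniform length-$n$ word from any regular language. We ask which round complexities occur without revision, and whether they can be read off an automaton. We work with deterministic unmasking policies, a four-letter vocabulary, and any fixed total variation error. We prove that it is undecidable whether a given regular language can be sampled in $O(1)$ rounds without revision, even when the only alternative is $\Theta(\log n)$. Moreover, some regular language has round complexity $\Theta(f(\log n))$ for every efficiently computable nondecreasing $f$ between $\log x$ and $x$ with $f(2x)=O(f(x))$. One example is $\Theta((\log n)^{1/\pi})$. The upper bounds use $\mathsf{AC}^0$ computation per round and no chain-of-thought (CoT) positions. The lower bounds allow unrestricted computation, $n^{1-\theta}$ CoT positions for any fixed $0<\theta<1$, and any error below $1-\exp(-n^{1-\theta})$. No lower bound in this regime can exceed order $\log n$, because unrestricted computation and $O(\log n)$ CoT positions give $O(\log n)$ rounds for every regular language.

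## 1 INTRODUCTION

Diffusion language models (DLMs) fill several masked positions in one forward pass. Tokens filled together are drawn independently, so the dependence structure of the target limits how many positions can share a round. Revision, the ability to overwrite a revealed token, relaxes this limit (Jiang et al., 2026).

Zhang et al. (2026) measure the benefit of revision on binary regular languages $L$. For exact sampling of a uniform word together with its membership bit, they obtain a complete classification. Two rounds suffice with revision. Without it, the complexity is constant if $L\in\mathsf{AC}^0$ and $\Theta(\log n/\log\log n)$ otherwise. An algorithm can tell the two cases apart from an automaton for $L$ (Barrington et al., 1992).

They also study approximate sampling of $\mathrm{Word}_{L,n}$, the uniform distribution on the length-$n$ words of $L$. Two rounds again suffice with revision, whereas $0^*1^*$ needs $\Omega(\log n)$ rounds without it. Wen et al. (2026) find the rate $\Theta(\log\log n)$ for symmetric mixing binary Markov chains. These results suggest that a short list of rates, with an algebraic test for each, might cover every regular language.

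We show that, over four letters, neither the list nor the test exists. Our first result (Theorem 3.1) is that no algorithm decides whether $\mathrm{Word}_{L,n}$ can be approximately sampled in a constant number of rounds without revision. Our second result (Theorem 4.1) realizes every efficiently computable, regularly growing rate from $\log\log n$ to $\log n$ as the tight round complexity of a regular language. As in Zhang et al., unmasking policies are deterministic and may adapt to the revealed tokens. Table 1 summarizes the results.

**Table 1:** Round complexity of $\mathrm{Word}_{L,n}$ at fixed error with a constant chain-of-thought (CoT) budget.

| Regular language | With revision | Without revision | Reference |
|---|---|---|---|
| $0^*1^*$ | $\le 2$ | $\Omega(\log n)$ | Zhang et al. (2026) |
| a given four-letter $L$ | $\le 2$ | undecidable whether $O(1)$ | Theorem 3.1 |
| some four-letter $L$, for each admissible $f$ | $\le 2$ | $\Theta(f(\log n))$ | Theorem 4.1 |
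| every four-letter $L$ | $\le 2$ | $O(\log n)^\dagger$ | Theorem 4.2 |

$^\dagger$ This bound uses unrestricted computation and $O(\log n)$ CoT positions.

The lower bounds also give a more robust separation. The bound of Zhang et al. for $0^*1^*$ allows unrestricted computation, but $O(\log n)$ CoT positions remove it by storing the change point. Their bound against $n^{1-\theta}$ CoT positions assumes exact sampling and $\mathsf{AC}^0$ computation. Ours allow unrestricted computation, $n^{1-\theta}$ CoT positions, and error tending to one simultaneously.

The proofs treat the mask pattern as a certificate. We build languages in which a decoder spells a word through its choice of positions to reveal. Correlations among the remaining tokens cancel exactly when that word solves a prescribed computational problem. The length of the shortest solution then determines the number of rounds.

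## 2 PRELIMINARIES

This section fixes the sampling model and defines the automata that specify certificates.

### 2.1 DLM sampling model

**DLM decoding process.** We use the model of Zhang et al. (2026) with vocabulary $V=\{0,1,2,\#\}$. Decoding starts from $n$ masked output positions and $k$ masked CoT positions. In each round, a deterministic policy reads the sequence and selects positions. A predictor then draws their tokens independently. Without revision, only masked positions may be selected. All positions must be filled by the last round, and the CoT positions are then discarded.

**Computational restrictions.** In an **$\mathsf{AC}^0$ DLM**, the policy and predictor are nonuniform polynomial-size constant-depth circuits, and each draw uses $O(\log n)$ fair bits. In an **unrestricted DLM**, the selected set and the token distributions are arbitrary functions of the history.

**Sampling task.** Let $\mathrm{Word}_{L,n}=\mathrm{Unif}(L\cap V^n)$ whenever this set is nonempty. The **error** of a DLM is the total variation (TV) distance between its output law and $\mathrm{Word}_{L,n}$. We write $R^\times_\epsilon(\mathrm{Word}_L)$ for the round complexity of $\mathsf{AC}^0$ DLM families without revision that have error at most $\epsilon$ and a constant CoT budget.

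**Remark.** Two rounds with revision suffice over $V$. For a binary regular language and $\epsilon\le1/2$, Zhang et al. (2026, Theorem E.2) give an $\mathsf{AC}^0$ circuit that samples a uniform length-$m$ word to error $\epsilon$ from $m+O(\log(1/\epsilon))$ fair bits. Encode $V$ by pairs of bits and take $m=2n$. The first round fills $n+O(\log(1/\epsilon))$ positions with uniform tokens, and the second evaluates the circuit on them.

### 2.2 Testers and keys

Let $\Gamma$ and $\Xi$ be nonempty finite alphabets, and let $\Delta=\Gamma\sqcup\{\bot\}$. We assume that $|\Delta|$ and $|\Xi|$ are powers of two, so their letters are bit strings. For $v\in\Delta^\ell$, let $t(v)$ be the position of the first $\bot$, or $\ell$ if there is none. Let $\bar v$ be $v$ with every letter after position $t(v)$ replaced by $\bot$.

**Definition 2.1 (Tester).** Consider a deterministic finite automaton (DFA) over $\Delta\times\Xi$ whose states carry signs $\pm1$. Let $s(v,\xi)$ be the sign of the state reached on $(\bar v,\xi)$, and put
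$$\beta(v)=\mathbb E_{\xi\sim\mathrm{Unif}(\Xi^\ell)}\,s(v,\xi).$$
The DFA is a **tester** if $\beta(v)\ge0$ for all $v$. It is **static** if the letters $(\bot,\cdot)$ never change its state. A word $u\in\Gamma^*$ with $|u|<\ell$ is a **key for $\ell$** if $\beta(u\bot^{\ell-|u|})=0$. The **key cost** $\kappa(\ell)$ is the least value of $|u|+1$ over these keys, or $\ell$ if there is none.

Call $F:\Delta^*\to\mathbb Z$ **rational** if $F(v)=\alpha^\top A_{v_1}\cdots A_{v_\ell}\,\eta$ for fixed integer vectors $\alpha,\eta$ and integer matrices $A_\delta$. Direct sums and tensor products show that rational functions are closed under sums, differences, and pointwise products. They include the indicators of regular languages.

They also include **register functions**. Such a function is the final value of an integer register that a DFA updates by $x\mapsto ax+b$, with $a,b$ depending on the state and the letter. For a matrix representation, keep two coordinates per state: its indicator, and its indicator times the register.

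**Lemma 2.2.** *From a rational $F\ge0$, one can construct a tester whose keys for $\ell$ are the words $u\in\Gamma^*$ with $|u|<\ell$ and $F(u\bot^{\ell-|u|})=0$. One can also construct a static tester whose keys for $\ell$ are the words $u\in\Gamma^*$ with $0<|u|<\ell$ and $F(u)=0$.*

This is a version of the conversion from weighted to probabilistic automata of Turakainen (1969). Appendix A gives the proof. In applications, we make $|\Delta|$ a power of two by duplicating a letter of $\Gamma$, which leaves $\kappa$ unchanged.

## 3 UNDECIDABILITY OF CONSTANT-ROUND SAMPLING WITHOUT REVISION

We show that no algorithm recognizes the regular languages for which revision yields an asymptotic advantage.

**Theorem 3.1.** *Fix $0<\epsilon<1$. Given a DFA for $L\subseteq V^*$, it is undecidable whether $R^\times_\epsilon(\mathrm{Word}_L)\in O(1)$. This remains true under the promise that one of the following holds.*

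1. *An $\mathsf{AC}^0$ DLM family without revision or CoT achieves error $\epsilon$ in $O(1)$ rounds.*
2. *$R^\times_\epsilon(\mathrm{Word}_L)\in\Theta(\log n)$, and for every $0<\theta<1$ the lower bound also holds for unrestricted DLMs without revision that have $n^{1-\theta}$ CoT positions.*

We first illustrate how a distribution can force a decoder to make a choice.

**Example.** Draw $h$ uniformly from $\mathbb F_3$, and then draw $z_1,\dots,z_\ell$ independently and uniformly from $\{0,h\}$. While only zeros have been revealed, any two masked tokens are dependent, since the values $1$ and $2$ cannot occur together. Exact decoding therefore takes $\ell$ rounds in the worst case. Now append four tokens, uniform subject to $a+a'=b+b'=h$. Revealing either pair makes the $z_i$ independent. The decoder chooses whether to expose $a$ or $b$, and only its mask pattern records the choice. Our construction chains such choices into a word and tests that word.

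### 3.1 Proof by reduction

Both main theorems reduce to the following proposition, which turns key costs into round complexities. Section 5 proves it.

**Proposition 3.2.** *From a tester with key cost $\kappa$, one can construct a DFA for a language $L\subseteq V^*$ that has words of every length and satisfies the following.*

1. *For every $0<\epsilon<1$, there is a constant $C$ such that an $\mathsf{AC}^0$ DLM family without revision or CoT achieves error $\epsilon$ in*
$$O\Big(\max_{\ell\le C\log n}\kappa(\ell)+\log\log n\Big)$$
*rounds. If the tester is static, the term $\log\log n$ can be dropped.*
2. *For every $0<\theta<1$, there is $c>0$ such that the following holds for all large $n$. Every unrestricted DLM without revision that has at most $n^{1-\theta}$ CoT positions and fewer than $\kappa(\lfloor c\log n\rfloor)$ rounds has error at least $1-\exp(-n^{1-\theta})$.*

*Proof of Theorem 3.1.* Given morphisms $\psi_1,\psi_2:\Gamma^*\to\{1,2\}^*$, it is undecidable whether $\psi_1(u)=\psi_2(u)$ for some nonempty $u$ (Post, 1946). The base-three value $\mathrm{val}$ is injective on $\{1,2\}^*$. Each $\mathrm{val}\circ\psi_i$, extended to ignore $\bot$, is a register function. Take the static tester of Lemma 2.2 for
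$$F=(\mathrm{val}\circ\psi_1-\mathrm{val}\circ\psi_2)^2.$$
If a solution $u$ exists, then $\kappa(\ell)\le|u|+1$ for every $\ell$. Otherwise $\kappa(\ell)=\ell$ for every $\ell$. Proposition 3.2 gives the two promised cases. □

**Remark.** Even when constantly many rounds suffice, no computable function of the DFA size bounds the constant. By part 2 of Proposition 3.2, such a function would bound the length of a shortest solution to Post's problem.

## 4 THE RANGE OF ROUND COMPLEXITIES WITHOUT REVISION

This section fills the range between $\log\log n$ and $\log n$. It then shows that lower bounds as robust as ours cannot go higher.

### 4.1 Every admissible rate occurs

Call a nondecreasing function $f:[1,\infty)\to[1,\infty)$ **admissible** if:

- $f(x)=\Omega(\log x)$, $f(x)=O(x)$, and $f(2x)=O(f(x))$;
- $f(2^j)=\Theta(2^{\nu(j)})$ for some $\nu:\mathbb N\to\mathbb N$ computable in polynomial time from the binary expansion of $j$.

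Up to constant factors, examples include $\log x$, $(\log x)^2$, $x/\log x$, and $x^\alpha$ for every polynomial-time computable real $\alpha\in(0,1]$.

**Theorem 4.1.** *For every admissible $f$, there is a regular language $L\subseteq V^*$ such that, for every $0<\epsilon<1$,*
$$R^\times_\epsilon(\mathrm{Word}_L)\in\Theta(f(\log n)).$$
*The upper bound uses no CoT. For every $0<\theta<1$, the lower bound also holds for unrestricted DLMs without revision that have $n^{1-\theta}$ CoT positions and error below $1-\exp(-n^{1-\theta})$.*

*Proof.* Fix a deterministic one-tape machine that computes $\nu$ in polynomial time. Write its configurations as words padded with blanks, and let $[X/Y]$ be the letterwise pairing of two configurations of equal length. Consider words
$$v=x\;[X_1/Y_1];\cdots;[X_m/Y_m];\;\mathtt q^{\,e}\,\mathtt p^{\,r}\,\bot\cdots\bot,$$
where the parts use disjoint alphabets and the last bracket uses marked letters. Call $v$ well formed if $x$ is a binary numeral with leading digit $1$, $X_1$ is an initial configuration, each $Y_i$ is the successor of $X_i$, and $Y_m$ is a halting configuration. The well-formed words form a regular language. Impose five equalities:

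1. The value of $x$ is $|v|$.
2. The input number in $X_1$ is $|x|$.
3. The words $X_2;\cdots;X_m;$ and $Y_1;\cdots;Y_{m-1};$ are equal.
4. The output number in $Y_m$ is $e$.
5. $r=2^e$.

Each equality compares two register functions. For the third, read both words as numerals with nonzero digits in a sufficiently large base. Let $F$ be the indicator of the ill-formed words plus the five squared differences. Then $F$ is rational and nonnegative.

Suppose that $|v|=\ell$ has $j$ binary digits. Then $F(v)=0$ exactly when the part before the first $\bot$ consists of the numeral for $\ell$, a computation of $\nu(j)$, and $\mathtt q^{\nu(j)}\mathtt p^{2^{\nu(j)}}$. The shortest such word has length
$$j+(\log j)^{O(1)}+\nu(j)+2^{\nu(j)}=\Theta(f(\ell)).$$
The first tester of Lemma 2.2 therefore has $\kappa(\ell)=\min\{\ell,\Theta(f(\ell))\}=\Theta(f(\ell))$. Apply Proposition 3.2. The doubling condition absorbs the constants $c$ and $C$, and $f(x)=\Omega(\log x)$ absorbs the term $\log\log n$. □

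### 4.2 A logarithmic ceiling

**Theorem 4.2.** *For every regular language $L$ over a finite vocabulary and every $\epsilon>0$, an unrestricted DLM family without revision achieves error $\epsilon$ using $O(\log n)$ rounds and $O(\log n)$ CoT positions.*

The sampler records in its CoT where the accepting run changes strongly connected component. Within each component, it fills alternate intervals of logarithmic length and then the gaps between them. Appendix C gives the full proof. Since the lower bound of Theorem 4.1 applies to such samplers, the case $f(x)=x$ shows that Theorem 4.2 is tight.

## 5 FROM TESTERS TO REGULAR LANGUAGES

We now prove Proposition 3.2. Fix a tester, on which all constants may depend. Identify $\{0,1,2\}$ with $\mathbb F_3$, and give the tokens $0,1,2,\#$ the **signed values** $0,1,-1,0$.

### 5.1 The language

A **site** is a group of $w$ consecutive tokens, where the constant $w$ is determined by the tracks below. A **delimiter** is the site $\#^w$. A **block** of length $\ell\ge1$ consists of $\ell$ sites with tokens in $\{0,1,2\}$, organized into four groups of tracks.

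**Flag track.** The first token of each site is $0$.

**Pair tracks.** Site $m$ holds a pair $(a_{m,\delta},a'_{m,\delta})\in\mathbb F_3^2$ for each $\delta\in\Delta$. For some $\phi_1,\dots,\phi_\ell\in\mathbb F_3$, with $\phi_{\ell+1}:=\phi_\ell$, we require
$$a_{m,\bot}+a'_{m,\bot}=\phi_m,\qquad a_{m,\gamma}+a'_{m,\gamma}=\phi_m-\phi_{m+1}\quad(\gamma\in\Gamma).\tag{1}$$
The solutions form a vector space $W$ with free coordinates $\phi_m$ and $a_{m,\delta}$. The **secret** is $h=\phi_1$.

For $u\in\Gamma^*$ with $|u|<\ell$, the **route** of $u$ consists of the pairs indexed by $(1,u_1),\dots,(|u|,u_{|u|}),(|u|+1,\bot)$. The tokens of any route sum to $h$.

**Control tracks.** These hold a bit $g$ repeated at every site, a run track, and an arbitrary bit string
$$\omega=(c_m,d_m,v_m,\xi_m)_{m\le\ell},\qquad c_m,d_m\in\{0,1\}^2,\quad v_m\in\Delta,\quad \xi_m\in\Xi.$$
If $g=0$, the bits of $\omega$ are written as tokens $0,1$, and the run track is zero. If $g=1$, the run track lists in binary the state of the tester after each letter of $(\bar v,\xi)$, and the bits of $\omega$ and of the run are written as tokens $1,2$. Thus a zero anywhere in the control tracks implies $g=0$.

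**Data tracks.** Site $m$ holds tokens $z_m,y_m$.

- If $h\ne0$, we require $g=0$ and $z_m\in\{0,h\}$, while $y_m\in\mathbb F_3$ is free.
- If $h=0$, we allow either value of $g$, any $y_m\in\{0,1\}$, and any $z_m\in\mathbb F_3$, subject to the single constraint
$$G(z_1\cdots z_r)=\sigma.\tag{2}$$

Here $G$ is the product of the signed values of the first two nonzero entries, or $+1$ if there are fewer than two. Table 2 defines $\sigma$ and $r$, using
$$\tau=\prod_{m\le t(v)}\chi(a_{m,v_m},d_m),\qquad \chi(a,d)=\begin{cases}+1&\text{if }a=0\text{ or }d=00,\\-1&\text{otherwise.}\end{cases}$$
For uniform $d$, we have $\mathbb E_d\,\chi(a,d)=\cos(2\pi a/3)$.

**Table 2:** The constraint in a block with $h=0$.

| Mode | $g$ | $c_1$ | $\sigma$ | $r$ |
|---|---|---|---|---|
| guard | $0$ | $00,01,10$ | $+1$ | $\ell$ |
| guard | $0$ | $11$ | $-1$ | $\ell$ |
| guard | $1$ | $10,11$ | $-1$ | $\ell$ |
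| toll | $1$ | $00$ | $\tau$ | $t(v)$ |
| check | $1$ | $01$ | $\tau\,s(v,\xi)$ | $\ell$ |

Informally, the secret forces the decoder to reveal a route. The check mode then correlates all the $z_m$ unless that route spells a key. The toll mode correlates as many $z_m$ as the route is long. The guard modes cancel one another until the decoder reveals a control token.

Let $B_\ell$ be the set of blocks of length $\ell$, let $B_0$ contain only the empty word, and put $B=\bigcup_\ell B_\ell$. Define
$$L=B(\#^wB)^*\,\{\#^j:0\le j<w\}.$$
The last factor only pads the length. Every block condition can be checked from left to right with bounded memory, so a DFA for $L$ is computable from the tester. The all-zero block belongs to $B_\ell$.

A **candidate** is a filling of the tracks with $h=0$ that meets every condition except possibly (2). We count blocks with $h=0$ by giving each candidate the weight $(1+\sigma G(z_1\cdots z_r))/2$. Two cancellations will be used repeatedly.

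- **(C1)** The six guard values of $(g,c_1)$ have the same $r$, and their signs $\sigma$ sum to zero.
- **(C2)** In the toll or check mode, fix $m\le t(v)$. Vary $d_m$, and add $(x,-x)$ to the pair $(m,v_m)$ for $x\in\mathbb F_3$. This changes no other token and preserves $h$ and $r$. The twelve resulting signs $\sigma$ sum to zero.

**Lemma 5.1.** *We have $|B_\ell|=\lambda^\ell$, where $\lambda=96\,|\Delta||\Xi|\,3^{|\Delta|+1}$. Put $\Lambda=\lambda+1$. Then $B(\#^wB)^*$ has $\Lambda^N$ words with $N$ sites. In a uniform such word, the sites are delimiters independently with probability $1/\Lambda$. Given the delimiters, the blocks are independent and uniform.*

*Proof.* Each nonzero $h$ contributes $(|W|/3)(16|\Delta||\Xi|)^\ell6^\ell=\lambda^\ell/3$ blocks. There are $2\lambda^\ell/3$ candidates, since $g$ is free. By (C1) and by (C2) with $m=1$, their average weight is $1/2$. Hence $|B_\ell|=\lambda^\ell$. A delimiter pattern with $j$ nondelimiter sites therefore has $\lambda^j$ completions, which gives the remaining claims. □

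### 5.2 Fast decoding with a key

An **exact schedule** is a deterministic adaptive policy whose selected tokens are, in every round, independent under the target law conditioned on the revealed tokens. Drawing from the conditional marginals then samples the target exactly. Selecting a single token is always allowed.

**Lemma 5.2.** *The uniform law on $B_\ell$ has an exact schedule with $O(\kappa(\ell)+\log\ell)$ rounds. For a static tester, $O(\kappa(\ell))$ rounds suffice.*

*Proof.* If there is no key, reveal the $w\ell=O(\kappa(\ell))$ tokens one at a time. Otherwise let $u$ be a shortest key and put $t=|u|+1=\kappa(\ell)$.

Call a set of masked tokens *unconstrained* if its conditional law has the following form. Its pair tokens are uniform on an affine space. Its tokens in $\omega,y,z$ are independent of one another and of the pair tokens. Its other tokens are determined by these. Two rounds fill such a set: first reveal free coordinates of the affine space together with the tokens in $\omega,y,z$, and then reveal the rest.

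**Reading the secret.** Reveal the route of $u$ one token at a time. This determines $h$. If $h\ne0$, all remaining tokens are unconstrained, so assume $h=0$.

Say that $v$ *deviates* if $v_1\cdots v_t\ne u\bot$. At the first position $m$ of disagreement, we have $m\le t(v)$, and the pair $(m,v_m)$ is still masked. Thus (C2) applies at $m$ without changing a revealed token.

**Filling the data.** Fix $z$, and sum $\sigma G(z_1\cdots z_r)$ over the candidates that agree with $z$ and the revealed route. The guard terms cancel by (C1). Toll and check terms with deviating $v$ cancel by (C2). The other check terms vanish when summed over $\xi$, because $u$ is a key. The other toll terms have $r=t$. Hence the conditional probability of $z$ depends only on $z_1,\dots,z_t$. Reveal these one at a time, and then reveal the rest of $z$ in one round.

**Filling the control tracks.** Reveal, one at a time, the control tokens of the first $t$ sites other than $d_1,\dots,d_t$. This determines the mode and whether $v$ deviates.

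In a guard mode, (2) is already satisfied and the remaining tokens are unconstrained.

In another mode, suppose that $v$ first deviates at $m$. Hold back the four tokens of $d_m$ and the pair $(m,v_m)$. By (C2), for every admissible assignment of the other tokens, exactly half of its candidate completions satisfy (2). Those other tokens are therefore unconstrained. Fill them, and then reveal the four held tokens one at a time.

If $v$ does not deviate, reveal $d_1,\dots,d_t$ one token at a time. This determines $\tau$. In the toll mode, or if the tester is static, it also determines $\sigma$, and the remaining tokens are unconstrained.

In the remaining case, $\bar v$ is known and (2) prescribes only the sign of the tester's last state. Reveal that state. The run is now a Markov chain with known endpoints. Repeatedly reveal the middle state of every gap between known states, taking one token per gap per round. Different gaps are conditionally independent, so this is exact and takes $O(\log\ell)$ rounds. Given the run, the $\xi_m$ are independent across sites and take $O(1)$ rounds. Everything left is unconstrained. □

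*Proof of Proposition 3.2, part 1.* First reveal the padding and the first token of every site. By Lemma 5.1, these tokens are independent and locate the blocks. Then fill the delimiters and run Lemma 5.2 in all blocks in parallel. This ideal process is exact.

Choose $\ell_0=O(\log n)$ with $n(\lambda/\Lambda)^{\ell_0}\le\epsilon/2$. Fill any block longer than $\ell_0$ with zeros, which costs error at most $\epsilon/2$. Round each token distribution, without enlarging its support, to one that uses $O(\log n)$ fair bits and has TV error at most $\epsilon/(2n)$. Coupling the $n$ draws bounds the total error by $\epsilon$. The round bound follows from Lemma 5.2.

We may assume that each round reveals a token in every unfinished block. The current content of a block then determines its place in the schedule. Its next action is given by a table with at most $5^{w\ell_0}=\mathrm{poly}(n)$ entries. For each position, a circuit tests all possible boundaries of the surrounding block in parallel and consults the corresponding table. This takes polynomial size and constant depth. □

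### 5.3 Correlations that no mask pattern removes

Write $Z_i$ for the signed value of $z_i$. The next lemma covers every set of positions that a decoder might reveal in the all-zero block.

**Lemma 5.3.** *Let $J$ be any set of token positions in a block of length $\ell$, and let $i<j\le\ell$. Summing over the blocks that vanish on $J$, we have*
$$\sum Z_i=\sum Z_j=0,\qquad \sum Z_iZ_j\ge0.$$
*The last sum is at least $1$ if $j\le\kappa(\ell)$ and the positions of $z_i,z_j$ lie outside $J$.*

*Proof.* Negating all pair tokens and all $z_m$ preserves $B_\ell$ and the zeros on $J$. This proves the first claim. For the others, we may assume that $z_i,z_j$ lie outside $J$, since otherwise every product is zero. The sum is an integer, so for the last claim it suffices to prove positivity.

**Blocks with $h\ne0$.** Every term $Z_iZ_j$ is nonnegative. We show that some term is positive if $J$ contains no route.

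Call a pair *closed* if both its positions lie in $J$. Let $m$ be the first site at which no pair $(m,\gamma)$ with $\gamma\in\Gamma$ is closed, or let $m=\ell$ if there is no such site. Since $J$ contains no route, no pair $(m',\bot)$ with $m'\le m$ is closed. Set $\phi_1=\dots=\phi_m=1$ and $\phi_{m+1}=\dots=\phi_\ell=0$. Then (1) gives every closed pair the sum zero, so it has a solution that vanishes on $J$. Taking $z_i=z_j=1$ and all other control and data tokens zero gives a positive term.

**Blocks with $h=0$.** Sum first over the tracks $z$ that vanish on $J$. We have $\sum_z Z_iZ_j=0$ and
$$\sum_z G(z_1\cdots z_r)Z_iZ_j=K\cdot\mathbf 1[r\ge j],$$
where $K>0$ counts the tracks whose first two nonzero entries are $z_i,z_j$. Indeed, these tracks each contribute $1$ when $r\ge j$. All other nonzero terms cancel under negation of $z_j$, which leaves $G$ unchanged for them. The contribution of $h=0$ is therefore a positive multiple of
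$$\sum\sigma\,\mathbf 1[r\ge j],\tag{3}$$
summed over the pair and control tracks that have $h=0$ and vanish on $J$.

If $J$ contains a control position, then $g=0$ and $r=\ell$. The value $c_1$ ranges over a subcube of $\{0,1\}^2$ containing $00$. Hence (3) is positive.

Otherwise the guard terms cancel by (C1). Summing over $d$ and $\xi$ shows that (3) is a positive multiple of
$$\sum_{v\in\Delta^\ell}\big(\mathbf 1[t(v)\ge j]+\beta(v)\big)\;\mathbb E\prod_{m\le t(v)}\cos\frac{2\pi a_{m,v_m}}{3}.\tag{4}$$
The expectation is over the subspace of $W$ on which $h$ and the positions in $J$ vanish. The product of cosines is a nonnegative combination of characters, and a character has mean $0$ or $1$ on a subspace. Thus every term of (4) is nonnegative.

Finally, suppose that $J$ contains the route of $u$ and that $j\le\kappa(\ell)$. For $v=u\bot^{\ell-|u|}$, the expectation in (4) equals $1$. Either $t(v)\ge j$, or $|u|+1<\kappa(\ell)$ and hence $\beta(v)>0$. In both cases this term is positive. □

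A decoder may leave delimiters masked, so we need a version of Lemma 5.3 for the full word. A **window** consists of $b$ delimiters, the all-zero block of length $\ell$, and $b$ more delimiters. Its middle $\ell$ sites form the **core**.

**Lemma 5.4.** *There is a constant integer $C_0$ with the following property. Let $\ell\ge1$, $b=C_0\ell$, and $\zeta=\Lambda^{-2\ell-2}/4$. Fix an interval of $\ell+2b$ sites. Let $\rho$ be any partial assignment of the full word that has positive probability and agrees with the window on this interval. If $\rho$ leaves the core tokens $z_i,z_j$ masked, where $i<j\le\kappa(\ell)$, then under $\mathrm{Word}_{L,n}$,*
$$\mathrm{Cov}(Z_i,Z_j\mid\rho)\ge\zeta.$$

The assignment $\rho$ is arbitrary outside the interval. Appendix B gives the proof.

*Proof of Proposition 3.2, part 2.* Write $P=\mathrm{Word}_{L,n}$ and $\ell=\lfloor c\log n\rfloor$. Divide the sites into $M=\lfloor n/(w(\ell+2b))\rfloor$ intervals of length $\ell+2b$ and a remainder. Call an interval *hard* for a word if it equals the window. By the count in Lemma 5.1, the intervals are hard independently, each with probability $\Lambda^{-\ell-2b}$. Let $\mu=M\Lambda^{-\ell-2b}$, and choose $c$ so small that
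$$\mu\zeta^2\ge n^{1-\theta/2}$$
for large $n$. Let $H$ be the set of words with at least $\mu/2$ hard intervals. A Chernoff bound gives $P(H^c)\le e^{-\mu/8}$.

**One round.** First consider a decoder without CoT. At a history $\rho$, it selects a set $S$ and a product law $q$. Define the affinity
$$A(\rho)=\sum_{x_S}\sqrt{P(x_S\mid\rho)\,q(x_S)}.$$
An interval has a *collision* if $\rho$ agrees with the window there and $S$ contains two of its core tokens $z_1,\dots,z_{\kappa(\ell)}$. Suppose that $m$ intervals have collisions, and choose two such tokens in each.

Marginalizing to these $2m$ tokens cannot decrease affinity. Expose them interval by interval. Given $\rho$ and any possible earlier values, the next two tokens have covariance at least $\zeta$ by Lemma 5.4. Since $|Z_i|,|Z_j|\le1$, their law is at TV distance at least $\zeta/6$ from every product law. Its affinity with any product law is therefore at most $\sqrt{1-\zeta^2/36}$. Summing out the intervals in reverse order gives
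$$A(\rho)\le e^{-m\zeta^2/72}.\tag{5}$$

**All rounds.** Let $Q$ be the output law and let $D<\kappa(\ell)$ be the number of rounds. Each $x$ with $P(x)Q(x)>0$ determines its histories $\rho_1,\dots,\rho_D$. Run the same policy with the normalized kernels $\sqrt{P(\cdot\mid\rho)\,q}/A(\rho)$, aborting if $A(\rho)=0$. This defines a subprobability law $\widetilde Q$, and the chain rule gives
$$\sqrt{P(x)Q(x)}=\widetilde Q(x)\prod_{t\le D}A(\rho_t).$$
By the pigeonhole principle, every hard interval of $x$ has a collision in some round. Hence (5) yields
$$\sum_{x\in H}\sqrt{P(x)Q(x)}\le e^{-\mu\zeta^2/144}.\tag{6}$$

**CoT positions.** We use the forcing argument of Zhang et al. (2026, Lemma C.5). For each final CoT content $e\in V^k$, force the CoT draws to follow $e$, and complete impossible histories arbitrarily within $D$ rounds. The result can be simulated by an unrestricted decoder without CoT. Call its law $Q_e$. Forcing only removes probability factors that are at most one, so the original output law satisfies $Q\le\sum_eQ_e$. Thus $\min\{P,Q\}\le\sum_e\sqrt{PQ_e}$, and (6) gives
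$$1-d_{\mathrm{TV}}(P,Q)\le e^{-\mu/8}+4^k e^{-\mu\zeta^2/144}.$$
For $k\le n^{1-\theta}$ and large $n$, this is at most $\exp(-n^{1-\theta})$. □

## 6 RELATED WORK

**Revision in DLMs.** Jiang et al. (2026) separate DLMs with and without revision using parity. Zhang et al. (2026) extend this separation to regular languages. We take from them the model, the target distribution, and the use of affinity with forced CoT draws. Arunachalam et al. (2026) use many parity blocks to obtain approximate-sampling lower bounds that tolerate sublinear CoT, assuming shallow policies and predictors.

**Round complexity of parallel unmasking.** Wen et al. (2026) prove lower bounds for all deterministic adaptive policies under forward KL error. Their result for Markov chains accumulates small losses from dependent pairs, a strategy that our lower bound shares. Their faster-growing rates come from families such as balanced strings and permutations, which are not given by a fixed automaton. The bisection step in Lemma 5.2 appears in their work and in Bansal et al. (2026). Dang & Ermon (2026) sample under automaton constraints in logarithmic depth by first drawing the entire state sequence, which Theorem 4.2 does not have room to store.

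**Classification and undecidability.** Regular languages fall into finitely many classes for several complexity measures, including quantum query complexity (Aaronson et al., 2019) and circuit size (Göller & Manuel, 2026). Our results instead resemble those for locally checkable problems on graphs, where constant-round solvability is undecidable (Naor & Stockmeyer, 1995) and infinitely many intermediate rates occur (Balliu et al., 2018). Encoding Post's problem in the values of weighted or probabilistic automata is classical (Paz, 1971). The new step is Proposition 3.2, which makes the decoder supply the automaton's input through its mask pattern.

## 7 CONCLUSION

With revision, every regular language can be approximately sampled in two rounds. Without revision, and with deterministic policies over four letters, constant-round sampling is undecidable and every admissible rate occurs. Both results come from the same mechanism: choosing which tokens to reveal can require solving an arbitrary computational problem.

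The languages are artificial and the constants are large. Our samplers use $O(\log n)$-bit probabilities, so we do not claim a constant-precision Transformer realization. The proofs also leave the binary case open. Lemma 5.3 needs a token with one neutral and two opposite values, and revealing half of a binary encoding can break that symmetry.

## REPRODUCIBILITY STATEMENT

The model and its restrictions are given in Section 2. The two-round sampler with revision and the undecidability of Post's problem are cited results. All new claims are proved in Sections 3 to 5 and Appendices A to C.

## A TESTERS FROM RATIONAL FUNCTIONS

*Proof of Lemma 2.2.* Pad the representation of $F$ with zeros so that its dimension $d$ is a power of two. Add a row with index $0$ by setting $A_\delta(0,\cdot)=\alpha^\top A_\delta$. Let $K$ be a power of two that bounds all matrix entries, including these, and all entries of $\eta$ in absolute value.

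For an integer $|x|\le K$ and $k\in[2K]$, let $\mathrm{sg}(x,k)$ be $+1$ if $k\le K+x$ and $-1$ otherwise. Its mean over $k$ is $x/K$.

Take $\Xi=[d]\times[2K]^2$. A state is a triple $(q,p,o)$ consisting of an index and two signs, and the sign of the state is $o$. Start at $(0,+1,+1)$. On the letter $(\delta,(q',k,k'))$, move to $(q',p',o')$, where
$$p'=p\cdot\mathrm{sg}(A_\delta(q,q'),k),\qquad o'=p'\cdot\mathrm{sg}(\eta_{q'},k').$$
Averaging first over the values $k,k'$ and then over the index sequence gives
$$\beta(v)=F(\bar v)/(d^\ell K^{\ell+1})\qquad(\ell=|v|\ge1).$$
This proves the first claim.

For the static tester, let the letters $(\bot,\cdot)$ leave the state unchanged. If $u$ is the longest prefix of $v$ without $\bot$, then $\beta(v)$ is a positive multiple of $F(u)$ when $u$ is nonempty, and equals $1$ otherwise. □

## B CORRELATIONS WITH MASKED DELIMITERS

*Proof of Lemma 5.4.* Call the two groups of $b$ sites around the core the *buffers*. Let $E$ be the event that each buffer contains a delimiter.

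**The event $E$ is likely.** If $\rho$ reveals a token in a buffer, that token is $\#$ and the buffer contains a delimiter. Consider a fully masked buffer, and condition on any possible values of all tokens outside it. Let $q$ be the number of states of a DFA for $B$ that reads whole sites.

The partial block ending just before the buffer can be completed with fewer than $q$ sites. The partial block starting just after it can be given a valid beginning with fewer than $q$ sites. Between these pieces, place a delimiter, any word of $B(\#^wB)^*$ of the required length, and another delimiter. For $b\ge2q$, this gives at least $\Lambda^{b-2q}$ valid fillings of the buffer.

Now consider the valid fillings without a delimiter. They are all read from the same DFA state. Prepend a fixed shortest word reaching that state, and append a shortest word leading to acceptance. This maps them injectively to blocks of length at most $b+2q$, so there are at most $2\lambda^{b+2q}$ of them. A union bound over the two buffers gives
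$$\Pr[E^c\mid\rho]\le4(\lambda\Lambda)^{2q}(\lambda/\Lambda)^b\le\zeta$$
for every $\ell\ge1$, once $C_0$ is large enough.

**No delimiter pattern in $E$ contributes negatively.** Condition on $\rho$ and on a full delimiter pattern in $E$. The blocks are independent, each uniform subject to its revealed tokens. A block that meets the core lies within the fixed interval, and all its revealed tokens are zero. By Lemma 5.3, $Z_i$ and $Z_j$ have mean zero. Their product has nonnegative mean if they share a block. It has mean zero if they lie in different blocks or if either site is a delimiter. If the core is exactly one block, the product has mean at least $\lambda^{-\ell}$.

**The core is a block with sufficient probability.** Given $\rho$ and $E$, condition further on the locations of the first delimiter in the left buffer and the last delimiter in the right buffer. The sites strictly between them form a uniform word of $B(\#^wB)^*$, conditioned on the restriction of $\rho$ to those sites.

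The buffer part of this restriction only declares some sites to be delimiters. Given that part alone, Lemma 5.1 shows that, with probability at least $\Lambda^{-\ell-2}$, the core is all zero and both neighboring sites are delimiters. This event implies the core part of $\rho$, so conditioning on that part cannot lower its probability. Therefore
$$\mathbb E[Z_iZ_j\mid\rho,E]\ge\Lambda^{-\ell-2}\lambda^{-\ell}\ge4\zeta.$$
Removing the conditioning on $E$, and using $4\zeta\le1$, gives
$$\mathrm{Cov}(Z_i,Z_j\mid\rho)\ge(1-\zeta)4\zeta-\zeta-\zeta^2\ge\zeta.\qquad\square$$

## C LOGARITHMIC-ROUND SAMPLING OF EVERY REGULAR LANGUAGE

The proof combines the component decomposition of Zhang et al. (2026, Lemma C.3), the chain of Parry (1964), and a standard synchronizing-word argument (Lind & Marcus, 1995).

*Proof of Theorem 4.2.* A one-letter vocabulary is trivial, so assume at least two letters. Fix a DFA for $L$. For an accepting run, record its final state and the transitions that change strongly connected component, together with their positions. There are polynomially many records. Sample the record with its exact law into $O(\log n)$ CoT positions, one token per round.

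Given the record, the crossing letters are fixed and the $O(1)$ pieces between them are independent. Each piece is uniform among the words of some length $N$ that lead from a state $p$ to a state $q$ within one component. It suffices to sample each nonempty piece in $O(\log n)$ rounds with error $O(1/n)$. The finitely many small $n$ are handled sequentially.

**A chain on the component.** Discard the transitions that leave the component. Let $\mathbf A$ be its transition-count matrix, with Perron root $\lambda_0$ and positive right eigenvector $\mathbf r$. Give each transition $s\to s'$ probability $\mathbf r_{s'}/(\lambda_0\mathbf r_s)$. All length-$N$ paths from $p$ to $q$ are then equally likely. The piece is the output of this chain from $p$, conditioned on ending at $q$.

Call two states equivalent if the same words can be read from them. The vector $\mathbf r$ is proportional to the Cesàro limit of $\lambda_0^{-m}\mathbf A^m\mathbf 1$, and $(\mathbf A^m\mathbf 1)_s$ counts the length-$m$ words readable from $s$. Hence $\mathbf r$ is constant on equivalence classes. Transitions respect equivalence, so the law of the future letters depends only on the current class.

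Choose a word $w_0$ whose image on the state set has the least nonzero size. All states in this image are equivalent. Otherwise, appending a word readable from some but not all of them would give a smaller nonempty image. Consequently, a readable word that contains $w_0$ determines the class in which it ends.

Choose $b=\Theta(\log n)$, divisible by the period, such that the following hold from every state:

1. After any $m\ge b$ steps, the state distribution is pointwise within a factor $1\pm n^{-2}$ of the stationary law conditioned on the appropriate cyclic class.
2. The next $b$ letters contain $w_0$ with probability at least $1-n^{-2}$.

The first property follows from geometric convergence of finite irreducible chains on cyclic classes. The second holds because, from every state, $w_0$ appears within boundedly many steps with probability bounded below.

**Three stages.** If $N<2b$, sample the piece sequentially. Otherwise split it into an odd number of intervals of length $b$, followed by a tail of length in $[b,3b)$. By property 1, conditioning on the final state changes the joint law of the intervals by $O(n^{-2})$. We may therefore sample them from the unconditioned chain.

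By property 1 again, the odd-numbered intervals are jointly within $O(1/n)$ of being independent. Sample them independently, taking one token from each per round. By property 2, all of them contain $w_0$ except with probability $O(1/n)$.

On that event, each odd interval determines the class at its end. The joint probability then factors into terms that each involve at most one even interval. The even intervals are thus conditionally independent, and $b$ more rounds fill them.

Finally, sample the tail sequentially, conditioned on ending at $q$. Complete exceptional or impossible histories arbitrarily. The piece takes fewer than $5b$ rounds and has error $O(1/n)$. □
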